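# On undersmoothing the continuous-time kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a differentiable process observed on $[0,T]$, the variance of the kernel density estimator is of order $(\log T)/T$ for every bandwidth $h=T^{-\alpha}$. We ask how fast $h$ may really tend to zero. We consider weakly dependent stationary processes with $C^\infty$ paths and non-degenerate derivatives, and non-negative Lipschitz kernels of compact support. The maximal deviation from the mean over a compact interval is $\mathrm O_P(T^{-1/2}\log T)$ if and only if $h$ is at least of order $T^{-9/14}(\log T)^{-11/7}$. The estimator is uniformly consistent there if and only if $T^{3/2}h\to\infty$. Between these thresholds the maximal deviation has Fréchet limits of index 11 and 7, with a crossover at $h\asymp T^{-4/5}$. We also find the exact asymptotic form of all higher cumulants. The logarithm in the variance returns at the orders $4,7,11,16,\dots$ and at no others.

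*Keywords:* Density estimation; Kernel estimation; Stationary processes; Uniform consistency; Extreme values

## 1. Introduction

Castellana and Leadbetter (1986) showed that the kernel estimator $f_h$ of the marginal density $f$ of a stationary process $X_t$; $t\in[0,T]$, can have a variance of order $T^{-1}$. For differentiable processes a logarithm is usually lost (Blanke and Bosq, 1997), and Sköld and Hössjer (1999) found the exact form

$$\operatorname{Var}(f_h(u))\sim 2f_{X_0,X_0'}(u,0)\,T^{-1}\log(1/h).\tag{1.1}$$

They concluded that, for twice differentiable $f$, all bandwidths $h=T^{-\alpha}$ with $\alpha\ge 1/4$ give the same rate in mean square. By this criterion undersmoothing costs only a constant factor. Yet the limit of $f_h$ as $h\to0$, the occupation-time density, has a pole at the level of every local extremum of the path. The estimator must therefore break down at some bandwidth, in a way that the variance does not detect. We will determine where and how this happens.

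The known results on the uniform error concern other mechanisms. In discrete time the maximal deviation has a Gumbel limit (Bickel and Rosenblatt, 1973; Liu and Wu, 2010), although a single observation can dominate a weighted supremum (Giné et al., 2004). In continuous time, nearly parametric uniform rates were obtained by Bosq (1997) for locally irregular paths and by Aeckerle-Willems and Strauch (2021) for diffusions. The ideas closest to ours come from optics. Berry (1977) argued that the moments of the intensity of twinkling light are decided by a competition between caustics of different orders, and Hannay (1982) calculated the constants for a one-dimensional screen. In that work the singularities are smoothed by diffraction, and the exponents differ from ours. We borrow the idea of the competition, and also the device of finding the probability of a rare event from an expected sojourn time (Aldous, 1989; Berman, 1992).

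We assume $C^\infty$ paths, regular joint densities for the derivatives and rapidly decreasing dependence, as specified in Section 2. There we find the exact tail of the time that the process spends in a thin strip. In Section 3 we show that for $h=T^{-\alpha}$ with $9/14<\alpha\le3/2$ the maximal deviation is produced by a single flat stretch of the path. The stretch is asymptotically a quartic polynomial when $\alpha\le 4/5$ and a cubic when $\alpha>4/5$. This gives the limit laws, and necessary and sufficient conditions for the nearly parametric rate and for uniform consistency. Finally, in Section 4, we extend (1.1) to cumulants of every order.

## 2. Flat stretches of the path

Let $X_t$; $t\in\mathbb R$, be strictly stationary. Let $K\ge0$ be Lipschitz, with integral 1 and support in $[-1,1]$. For a time interval $J$ of length $|J|$, write

$$W_J(u)=\int_JK\Big(\frac{X_t-u}{h}\Big)\,dt,\qquad f_h(u)=\frac{W_{[0,T]}(u)}{Th}.\tag{2.1}$$

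Fix a compact interval $I$ of positive length in the interior of a compact interval $U$. **The following conditions are assumed throughout the paper.**

1. The paths are $C^\infty$, and $\sup_{0\le t\le1}|X_t^{(j)}|$ has moments of all orders for each $j\ge1$.
2. For each $k\ge1$, $(X_0,X_0',\dots,X_0^{(k)})$ has a density $p_k$. On $U\times\mathbb R^k$ it is continuous, $p_k(u,x_1,\dots,x_k)\le C_k/(1+x_k^2)$ and $p_k(u,0,\dots,0)>0$.
3. For each $k\ge1$ and $\tau\ne0$, $(X_0,\dots,X_0^{(k)},X_\tau,X_\tau')$ has a density bounded by $C_k(1+|\tau|^{-C_k})$ on $U\times\mathbb R^k\times U\times\mathbb R$.
4. $f_{X_0,X_\tau}\le C/\tau$ on $U^2$ for $0<\tau\le1$, and $\int_1^\infty\sup_{U^2}|f_{X_0,X_\tau}(u,v)-f(u)f(v)|\,d\tau<\infty$.
5. Given finitely many intervals $J_i$ at mutual distances at least $g$, the process can be coupled with mutually independent copies $X^i$ of itself so that $E\min(1,|X_t-X^i_t|)\le\theta(g)$ for $t\in J_i$. Here $\theta(g)$ decreases faster than every power of $g$.

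By the coupling of Berbee (1979), the $\beta$-mixing coefficient can serve as $\theta$ if it decreases this fast. Condition 2 makes $f$ continuous on $U$. By condition 4, the integrand in (2.1) has covariance $\mathrm O(h^2\min(h^{-1},\tau^{-1}))$ at lags $\tau\le1$. Hence, uniformly in $u\in I$ and for small $h$,

$$EW_J(u)\le C|J|h,\qquad \operatorname{Var}(W_J(u))\le C|J|h^2\log(1/h).\tag{2.2}$$

By condition 5, the functions $W_{J_i}$ have independent versions $W^*_{J_i}$ with

$$E\sum_i\sup_u|W_{J_i}(u)-W^*_{J_i}(u)|\le C\theta(g)h^{-1}\sum_i|J_i|.\tag{2.3}$$

**Example 2.1.** Let $\xi_t=\int\phi(t-s)\,d\omega_s$, where $\omega$ is a Wiener process and $\phi\neq0$ is a Schwartz function. This includes the Gaussian process with covariance $e^{-\tau^2}$. Its spectral density is positive on an interval, so every finite family of distinct variables $\xi_t^{(j)}$ is non-degenerate. Together with the smoothness and rapid decay of the covariance, this gives conditions 1, 2 and 4, and condition 3 away from $\tau=0$. Near $\tau=0$, pass to divided differences, which converge to the non-degenerate vector $(\xi_0^{(j)}/j!)_{j\le k+2}$. For condition 5, resample the noise outside the $g/2$-neighborhood of $J_i$, independently for each $i$.

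The conditions are preserved if we add an independent stationary process $Y$ satisfying conditions 1 and 5, as is seen by conditioning on $Y$. They are also preserved by a map $G$ with $\inf G'>0$ and all derivatives bounded. Thus they hold for the non-parametric class $X_t=G(\xi_t+Y_t)$.

We will study $W_J=\sup_{v\in V}W_J(v)$ in two cases at once. In the case of a *fixed level*, $V=\{u\}$ with $u\in I$, and we put $\iota=1$. In the case of a *free level*, $V=I$ and $\iota=0$. An *$r$-sojourn* is a closed time interval of length $r$ on which $|X_t-v|\le3h$ for some $v\in V$. Let $\Sigma_J(r)$ be the union of the $r$-sojourns contained in $J$. On such a sojourn we expect $X^{(j)}$ to be at most of order $hr^{-j}$. Imposing this for $j\le k$ suggests the rate

$$\pi_k(r)=h^{k+\iota}r^{-d_k},\qquad d_k=1+k(k+1)/2.$$

In the rest of this section $k$ and $\delta\in(0,1)$ are fixed, $h$ is small, and

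$$Q=h^{-\delta},\qquad N=\lceil3+(k+3)/\delta\rceil,\qquad 1\le|J|\le Q.$$

Constants do not depend on $h$, $r$, $J$ or $u$, and $|\cdot|$ applied to a set is its Lebesgue measure.

**Lemma 2.1.** *There is an event $\Omega_J$ with $P(\Omega_J^c)=\mathrm O(h^{k+3})$ on which the following hold.*

1. *$|X^{(k+2)}|\le Q^{1/2}$ within distance 1 of $J$.*
2. *For each $v\in I$, the set $\{t\in J;\,|X_t-v|\le3h\}$ has at most $Q^3$ components.*
3. *On a subinterval of $J$ of length at most $1/Q$, the path is within $h$ of its Taylor polynomial of degree $N$ at any point of the subinterval.*
4. *If $r\le1/Q$ and $t\in\Sigma_J(r)$, then $|X_t^{(j)}|\le Chr^{-j}$ for $1\le j\le k$.*

**Proof.** Let $\Omega_J$ be the event that, within distance 1 of $J$, we have $|X^{(j)}|\le Q^{1/2}$ for $1\le j\le N+1$, and no $t\in Q^{-1}\mathbb Z$ has both $X_t\in U$ and $|X_t'|\le Q^{1-N}$. By conditions 1 and 2, $P(\Omega_J^c)=\mathrm O(Q^{3-N})=\mathrm O(h^{k+3})$. Statements 1 and 3 are immediate.

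If a cell $[i/Q,(i+1)/Q]$ meets the set in statement 2, then $X_{i/Q}\in U$. If $X'$ had $N$ zeros in this cell, Rolle's theorem would give $|X'_{i/Q}|\le Q^{1/2-N}$, which is excluded. So $X$ has at most $N$ monotone pieces in the cell. There are $\mathrm O(Q^2)$ cells, and statement 2 follows.

On an $r$-sojourn containing $t$, the Taylor polynomial at $t$ stays within $4h$ of a constant. Markov's inequality for derivatives of polynomials now gives statement 4. □

A non-empty $\Sigma_J(r)$ has measure at least $r$. Statement 4 and condition 2 therefore give, for $1\le j\le k$ and $r\le1/Q$,

$$P(\Omega_J,\ \Sigma_J(r)\ne\emptyset)\le r^{-1}E\big(|\Sigma_J(r)|;\Omega_J\big)\le C|J|\pi_j(r).\tag{2.4}$$

The next lemma shows that long sojourns are isolated. Call a non-empty $\Sigma_J(r)$ *$D$-scattered* if its diameter exceeds $2Dr$, or if it comes within $2Dr$ of an end of $J$.

**Lemma 2.2.** *Let $k\ge3-\iota$ and $\varepsilon>0$. There is $\gamma=\gamma(k,\varepsilon)>0$ such that if $\delta\le\gamma$, $1\le D\le h^{-\gamma}$ and $\max(r,\pi_1(r))\le h^\varepsilon$, then*

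$$E\big(|\Sigma_J(r)|;\ \Omega_J,\ \Sigma_J(r)\text{ is $D$-scattered}\big)\le C|J|\,r\pi_k(r)/D,$$

*with $C$ independent of $D$. In particular the event has probability at most $C|J|\pi_k(r)/D$.*

**Proof.** Take $\gamma=\varepsilon/(2C_k+3)$, with $C_k$ from condition 3, and $\tau=h^{2\gamma}$. On the event in question, every $t\in\Sigma_J(r)$ either lies within $4Dr$ of an end of $J$, or has a partner $t'\in\Sigma_J(r)$ at a distance $w>Dr$. The points near the ends have expected measure at most $CDr\cdot r\pi_k(r)$, and $Dr\le1/D$.

Suppose that $w\ge\tau$. Then the whole sojourn containing $t'$ is at distance at least $\tau/2$ from $t$. On it $X$ is within $3h$ of $V$ and $|X'|\le Ch/r$. We integrate over this sojourn, divide by its length and use condition 3. The expected measure of such points $t$ is at most

$$C|J|\,r\pi_k(r)\cdot|J|\tau^{-C_k}\pi_1(r)\le C|J|\,r\pi_k(r)h^\gamma .$$

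Suppose that $Dr<w<\tau$. Put $\psi=X^{(k-2)}$ if $k\ge3$. If $k=2$ the level is fixed, and we put $\psi=X-u$. With $\beta=hr^{1-k}$, we have $|\psi|\le C\beta r$ and $|\psi'|\le C\beta$ at both $t$ and $t'$. The divided differences thus satisfy

$$|\psi[t,t,t']|\le C\beta/w,\qquad|\psi[t,t,t',t']|\le C\beta/w^2 .$$

They are values of $X^{(k)}/2$ and $X^{(k+1)}/6$ between $t$ and $t'$. Since $|X^{(k+2)}|\le Q$,

$$|X_t^{(k+1)}|\le C\beta/w^2+Qw,\qquad|X_t^{(k)}|\le C\beta/w+Qw^2 .$$

If $Qw^3\le\beta$, then $|X_t^{(k)}|\le Chr^{-k}/D$. Otherwise $|X_t^{(k+1)}|\le CQ\tau\le C/D$. Combine either bound with statement 4 of Lemma 2.1. As $p_k$ and $p_{k+1}$ are bounded, the probability for a given $t$ is at most $Cr\pi_k(r)/D$. □

We now describe the limiting shape of a flat stretch. For $k\ge2$, $a\in\mathbb R^k$ and $b\in\mathbb R$, let

$$P_a(s)=\sum_{j=1}^k\frac{a_js^j}{j!},\qquad F(b,a)=\int_{-\infty}^{\infty}K(b+P_a(s))\,ds,\qquad A_k=\{a;\ 2|a_{k-1}|<|a_k|\}.$$

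For $\rho\ge0$ and $y>0$ define, for a fixed and a free level respectively,

$$\begin{aligned}\mu_{k,\rho}(y)&=\int_{\mathbb R}\int_{A_k}\mathbf 1_{\{F(b,a)>y\}}\,p_k(u,0,\dots,0,\rho a_k)\,da\,db,\\ \mu^*_{k,\rho}(y)&=\int_I\int_{A_k}\mathbf 1_{\{\sup_bF(b,a)>y\}}\,p_k(u,0,\dots,0,\rho a_k)\,da\,du.\end{aligned}\tag{2.5}$$

A polynomial $b+P_a$ with $a\in A_k$ is, in a unique way, a time shift by less than $1/2$ of one with $a_{k-1}=0$. The shift preserves $F$ and $a_k$, and the Jacobian is $|a_k|$. In (2.5) we may therefore set $a_{k-1}=0$ and replace $da_{k-1}$ by the factor $|a_k|$. The substitution $a_j\mapsto a_jy^{-j}$ multiplies $F$ by $y$, and shows that

$$\begin{aligned}\big|\{(b,a)\in\mathbb R\times A_k;\ F(b,a)>y\}\big|&=\kappa_ky^{-d_k},\\ \big|\{a\in A_k;\ \sup\nolimits_bF(b,a)>y\}\big|&=\kappa_k^*y^{-d_k},\end{aligned}\tag{2.6}$$

where $\kappa_k,\kappa_k^*\in(0,\infty]$ depend only on $k$ and $K$. The same substitution with large $y$ makes $\rho a_k$ small, so both functions in (2.5) are strictly positive everywhere.

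**Theorem 2.1.** *Let $k\ge3-\iota$ and $\varepsilon>0$, and let $\delta>0$ be sufficiently small. Assume that $h\to0$, $1\le|J|\le h^{-\delta}$ and $\max(\ell,\pi_1(\ell))\le h^\varepsilon$. Then*

$$P(W_J>\ell)\le C|J|\big(\pi_j(\ell)+h^\delta\pi_k(\ell)\big),\qquad1\le j\le k.\tag{2.7}$$

*If $J',J''\subset J$ are non-overlapping intervals of length at least 1, then*

$$P(W_{J'}>\ell,\ W_{J''}>\ell)\le C|J|h^\delta\pi_k(\ell).\tag{2.8}$$

*If further $h/\ell^k\to\rho\in[0,\infty)$ and $h/\ell^{k+1}\to\infty$, then for each $y>0$*

$$P(W_J>y\ell)=|J|\pi_k(\ell)\big(\mu(y)+\mathrm o(1)\big),\tag{2.9}$$

*where $\mu=\mu_{k,\rho}$ for a fixed level and $\mu=\mu^*_{k,\rho}$ for a free level. The corresponding constant in (2.6) is finite, and $\mu$ is continuous.*

**Proof.** Put $r_0=\ell Q^{-4}$ and $D_0=Q^{4d_k+1}$. Take $\delta$ so small that $2D_0r_0\le1/Q$ and Lemma 2.2 applies to $r_0,D_0$ with $\varepsilon/2$ in place of $\varepsilon$. Let $E_J$ be the event that $\Omega_J$ holds and $\Sigma_J(r_0)$ is not $D_0$-scattered. Then

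$$P(E_J^c)\le C|J|\pi_k(\ell)/Q.\tag{2.10}$$

On $E_J$, the set $\Sigma_J(r_0)$ lies in an interval $J_0\subset J$ on which $X$ is within $h$ of a polynomial $P$ of degree at most $N$. For $v\in V$, the set $\{t\in J_0;\,|P(t)-v|\le2h\}$ has at most $N$ components, each of which is a sojourn. It contains all $t\in J_0$ with $|X_t-v|\le h$. By Lemma 2.1, the times in $J\setminus J_0$ with $|X_t-v|\le h$ have measure at most $Q^3r_0$. Hence on $E_J$, for all $v\in V$ and $\eta>0$,

$$\int_{J\setminus\Sigma_J(\eta\ell)}K\Big(\frac{X_t-v}h\Big)dt\le\|K\|_\infty(N\eta+1/Q)\,\ell.\tag{2.11}$$

For a small fixed $\eta$, the event $W_J>\ell$ thus forces $\Sigma_J(\eta\ell)\ne\emptyset$ on $E_J$. Now (2.7) follows from (2.4) and (2.10).

If $\Omega_J$ and the event in (2.8) hold, both $J'$ and $J''$ contain an $r_0$-sojourn, by statement 2 of Lemma 2.1. Then $\Sigma_{J'}(r_0)$ or $\Sigma_J(r_0)$ is $D_0$-scattered, and (2.8) follows from (2.10).

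To prove (2.9), put

$$a(t)=\big(\ell^jX_t^{(j)}/h\big)_{1\le j\le k},\qquad z(t)=(a_0(t),a(t)).$$

For a fixed level we take $a_0(t)=(X_t-u)/h$ and $S(z)=F(a_0,a)$. For a free level we take $a_0(t)=X_t$ and $S(z)=\sup_bF(b,a)$. Let $\mathcal O(y)=\{z;\ a\in A_k,\ S(z)>y\}$, with $a_0$ restricted to the interior of $I$ in the free case. This set is open, since $S$ is lower semicontinuous. We have $\mu(y)=\int_{\mathcal O(y)}\bar p(z)\,dz$, where $\bar p$ is the density factor in (2.5).

For a bounded Borel set $H$, with $a_0\in U$ in the free case, condition 2 and a change of variables give

$$\begin{aligned}P(z(t)\in H)&=\ell\pi_k(\ell)\Big(\int_H\bar p\,dz+\mathrm o(1)\Big),\\ P\big(z(t)\in H,\ |X_t^{(k+1)}|>M\big)&\le C_H\,\ell\pi_k(\ell)/M.\end{aligned}\tag{2.12}$$

Let $M\to\infty$ so slowly that $M\ell^{k+1}/h\to0$, and call $t$ *tame* if $|X_t^{(k+1)}|\le M$. On $\Omega_J$, uniformly over tame $t\in J$ and bounded $s$, Taylor's formula gives

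$$(X_{t+\ell s}-X_t)/h=P_{a(t)}(s)+\mathrm o(1),\tag{2.13}$$

and the same holds for the first $k$ derivatives in $s$. In particular,

$$a_{k-1}(t+\ell s)=a_{k-1}(t)+a_k(t)s+\mathrm o(1),\qquad a_k(t+\ell s)=a_k(t)+\mathrm o(1).$$

If $a(t)$ is bounded and $a_k(t)$ is bounded away from zero, it follows that for every sufficiently large fixed $L$,

$$\big|\{|s|\le L;\ a(t+\ell s)\in A_k\}\big|=1+\mathrm o(1).\tag{2.14}$$

*Lower bound.* Let $H\subset\mathcal O(y)$ be compact. There are $R\ge1$ and $y'>y$ such that $\int_{-R}^RK(b+P_a(s))\,ds>y'$ for all $z\in H$. Here $b=a_0$ in the fixed case, and $b$ is a suitable point of $[-R,R]$ in the free case. Let $\mathcal T$ be the set of tame $t\in J$ with $z(t)\in H$ that are farther than $2R\ell$ from the ends of $J$.

On $\Omega_J$, if $t\in\mathcal T$, then (2.13) gives $W_J(v)>y\ell$ at the level $v=X_t-bh\in V$. It also shows that $t$ is within $R\ell$ of $\Sigma_J(\eta\ell)$, for some $\eta=\eta(H)>0$. Consequently $|\mathcal T|\le(1+2R/\eta)|\Sigma_J(\eta\ell)|$.

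Fix $D$. If $\Sigma_J(\eta\ell)$ is not $D$-scattered, then $\mathcal T$ has diameter $\mathrm O(\ell)$, so $|\mathcal T|\le\ell(1+\mathrm o(1))$ by (2.14). Lemma 2.2 gives

$$E|\mathcal T|\le\ell(1+\mathrm o(1))P(W_J>y\ell)+C_H|J|\ell\pi_k(\ell)/D+|J|P(\Omega_J^c).$$

We evaluate the left side by (2.12). Letting $h\to0$, then $D\to\infty$, and then $H\uparrow\mathcal O(y)$, we obtain the lower bound in (2.9).

Comparing this bound for $\ell=h^{1/(k+1/2)}$, where $\rho=0$, with (2.7) shows that the constant in (2.6) is finite. Since $p_k$ is bounded, (2.6) then shows that $\mu$ is finite and continuous for every $\rho$.

*Upper bound.* Fix small $\eta,\zeta>0$ and a large $D$. On $\Omega_J$, the values $z(t)$ for $t\in\Sigma_J(\eta\ell)$ lie in a bounded set that depends on $\eta$ but not on $\zeta$ or $D$. We discard the event $E_J^c$ and the event that $\Sigma_J(\eta\ell)$ is $D$-scattered. We also discard the event that this set is non-empty but has no tame point with $|a_k(t)|\ge\zeta$. By (2.10), Lemma 2.2 and (2.12), the discarded probability is at most

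$$C_\eta|J|\pi_k(\ell)\big(1/D+\zeta+\mathrm o(1)\big).$$

On the remaining event, suppose that $W_J(v)>y\ell$ for some $v\in V$. By (2.11), $\Sigma_J(\eta\ell)$ is non-empty, so it contains a tame $t$ with $|a_k(t)|\ge\zeta$. Moreover,

$$\int_{|s|\le2D\eta}K\Big(\frac{X_{t+\ell s}-v}h\Big)ds>y-C\eta .$$

For bounded $s'$, (2.13) and its derivatives show that the rescaled Taylor polynomial of degree $k$ at $t+\ell s'$ also approximates the path on this window, with error $\mathrm o(1)$. Hence $S(z(t+\ell s'))>y-2C\eta$.

By (2.14), the process $z$ therefore spends time at least $\ell(1-\mathrm o(1))$ in a set $H$, during times within $\mathrm O(\ell)$ of $J$. Here $H$ is a fixed bounded subset of $\mathcal O(y-2C\eta)$, with $I$ enlarged by $\eta$ in the free case. By Markov's inequality and (2.12), this has probability at most $|J|\pi_k(\ell)(\int_H\bar p\,dz+\mathrm o(1))$. Let $h\to0$, then $\zeta\to0$ and $D\to\infty$, and finally $\eta\to0$, using (2.6). This proves (2.9). □

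## 3. Uniform rates

In this section $T\to\infty$ and $h=h(T)\to0$. We write

$$\Delta=\sup_{u\in I}|f_h(u)-Ef_h(u)|,\qquad\lambda_k=\kappa_k^*\int_Ip_k(u,0,\dots,0)\,du .$$

By Theorem 2.1, $0<\lambda_k<\infty$ for $k\ge3$.

**Theorem 3.1.** *Under conditions 1–5 of Section 2, the following hold.*

1. *If $T^9h^{14}(\log T)^{22}$ is bounded away from zero, then $\Delta=\mathrm O_P(T^{-1/2}\log T)$.*
2. *If $T^9h^{14}(\log T)^{22}\to0$ and $T^4h^5\to\infty$, then for $y>0$*
$$P\big(T^{10/11}h^{7/11}\Delta\le y\big)\to\exp(-\lambda_4y^{-11}).\tag{3.1}$$
3. *If $T^4h^5\to0$ and $T^3h^2\to\infty$, then for $y>0$*
$$P\big(T^{6/7}h^{4/7}\Delta\le y\big)\to\exp(-\lambda_3y^{-7}).\tag{3.2}$$

*Let $0<\rho<\infty$. If $T^4h^5\to\rho^{-11}$, then (3.1) holds with the limit $\exp(-\mu^*_{4,\rho}(y))$. If $T^3h^2\to\rho^{-7}$, then (3.2) holds with the limit $\exp(-\mu^*_{3,\rho}(y))$.*

**Proof.** In all cases $h\ge T^{-2}$ eventually. Suppose that $[0,T]$ is divided into blocks $J$, each longer than a fixed positive power of $T$. For any truncation level $B=B(T)>0$ we have

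$$\sup_{u\in I}\Big|\sum_J\big(W_J(u)\wedge B-E(W_J(u)\wedge B)\big)\Big|=\mathrm O_P\big((h\sqrt T+B)\log T\big).\tag{3.3}$$

To see this, treat the even and the odd blocks separately, and make them independent by (2.3). Truncation does not increase a variance, so by (2.2) the variances add up to at most $CTh^2\log T$. Bernstein's inequality and a union bound give (3.3) on a grid of mesh $T^{-5}$. The sum has Lipschitz constant $\mathrm O(T/h)$, so the bound extends to $I$.

If $h\ge T^{-2/5}$, take blocks of length of order $T^{1/20}$ and $B=CT^{1/20}$. Then nothing is truncated, and (3.3) gives statement 1. We may thus assume that $h\le T^{-2/5}$.

Take $k=4$ in cases 1 and 2 and in the first boundary case, and $k=3$ otherwise. With $\pi_k$ referring to a free level, put

$$\ell=(Th^k)^{1/d_k},\qquad B=\ell/(\log T)^2,\qquad\text{so that }\ \pi_k(\ell)=1/T .$$

Both $\ell$ and $h/\ell^2$ are at most $h^{1/8}$. Theorem 2.1 therefore applies, with $\varepsilon=1/10$, at all fixed multiples of $B$ and $\ell$. Choose $\delta$ accordingly, and so small that $Q=h^{-\delta}\le T^{1/4}$. Divide $[0,T]$ into alternating long and short blocks, with lengths of order $Q$ and $Q^{1/2}$, all at most $Q/3$. It remains to study the part removed by the truncation,

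$$R(u)=\sum_J(W_J(u)-B)_+ .$$

Let $\bar W_J$ be defined as in (2.1), with the triangular kernel and bandwidth $3h$. Then $W_J(u)\le C\bar W_J(u')$ whenever $|u-u'|\le h$. By (2.7) for a fixed level, for each $c>0$ and uniformly in $u'\in I$,

$$P(\bar W_J(u')>cB)\le C|J|\,h(\log T)^{22}/T.\tag{3.4}$$

Since $W_J(u)\le CQ$, this gives $\sup_uER(u)\le CQh(\log T)^{22}=\mathrm o(h\sqrt T)$.

Next, with probability tending to 1 there is no $u\in I$ at which two blocks both have $W_J(u)>B$. For adjacent blocks, (2.8) bounds the total probability by $Ch^\delta(\log T)^{22}$. For non-adjacent blocks, use (2.3) and (3.4) on a grid of $\mathrm O(1/h)$ levels $u'$. The total probability is at most

$$Ch^{-1}\big(h(\log T)^{22}\big)^2+\mathrm o(1)\to0 .$$

Outside these events $\sup_uR(u)=(\max_JW_J-B)_+$. Together with (3.3) this gives

$$Th\Delta=\max_JW_J+\mathrm O_P(h\sqrt T\log T)+\mathrm o_P(\ell).\tag{3.5}$$

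By (2.7), $\max_JW_J=\mathrm O_P(\ell)$. For $k=4$ we have

$$\frac{\ell}{h\sqrt T\log T}=\big(T^9h^{14}(\log T)^{22}\big)^{-1/22},$$

and statement 1 follows. For $k=3$ we have $\ell\ge hT^{3/5}$ eventually. So in all the remaining cases the error terms in (3.5) are $\mathrm o_P(\ell)$.

In these cases the conditions for (2.9) hold, because

$$\Big(\frac h{\ell^k},\frac h{\ell^{k+1}}\Big)=\begin{cases}\big((T^4h^5)^{-1/11},\ (T^5h^9)^{-1/11}\big),&k=4,\\[2pt] \big((T^3h^2)^{-1/7},\ (T^4h^5)^{-1/7}\big),&k=3.\end{cases}$$

The short blocks have total length $\mathrm o(T)$, so their maximum is $\mathrm o_P(\ell)$ by (2.7). By (2.3), the long blocks can be replaced by independent versions with an error $\mathrm o_P(\ell)$. For these versions, (2.9) gives

$$P\Big(\max_{J\text{ long}}W^*_J\le y\ell\Big)=\prod_{J\text{ long}}\Big(1-\frac{|J|}T\big(\mu^*_{k,\rho}(y)+\mathrm o(1)\big)\Big)\to\exp(-\mu^*_{k,\rho}(y)).$$

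The limit is continuous in $y$, and $\mu^*_{k,0}(y)=\lambda_ky^{-d_k}$ by (2.6). Finally, $Th/\ell$ is the normalizing factor in (3.1) and (3.2). □

**Corollary 3.1.** *Under the same conditions,*

$$\Delta=\mathrm O_P(T^{-1/2}\log T)\iff\liminf_{T\to\infty}T^9h^{14}(\log T)^{22}>0,\tag{3.6}$$

$$\sup_{u\in I}|f_h(u)-f(u)|\xrightarrow{P}0\iff T^3h^2\to\infty.\tag{3.7}$$

**Proof.** The bias tends to zero uniformly on $I$. By passing to subsequences, we may assume that $T^9h^{14}(\log T)^{22}$, $T^4h^5$ and $T^3h^2$ all converge in $[0,\infty]$. If the last limit is not zero, both claims follow from Theorem 3.1, since $\mu^*_{k,\rho}(y)>0$ for all $y$.

If $T^3h^2\to0$, put $h'=T^{-3/2}\ge h$, and let $I'$ be a compact interval of positive length in the interior of $I$. For $u\in I'$ and large $T$,

$$f_{h'}(u)\le\frac{\|K\|_\infty}{h'}\int_{|v-u|\le2h'}f_h(v)\,dv\le4\|K\|_\infty\sup_If_h .$$

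By the last statement of Theorem 3.1, applied on $I'$, $\sup_{I'}f_{h'}$ exceeds any given constant with probability bounded away from zero. The same is then true of $\sup_If_h$, so the left sides of (3.6) and (3.7) both fail. □

**Remark 3.1.** For $h=T^{-\alpha}$ the results are as follows.

| Range of $\alpha$ | Order of $\Delta$ | Limit law |
|---|---|---|
| $0<\alpha\le9/14$ | at most $T^{-1/2}\log T$ | not studied here |
| $9/14<\alpha<4/5$ | $T^{(7\alpha-10)/11}$ | Fréchet, index 11 |
| $4/5<\alpha<3/2$ | $T^{(4\alpha-6)/7}$ | Fréchet, index 7 |
| $\alpha\ge3/2$ | does not tend to zero | given for $\alpha=3/2$ only |

Thus $h=1/T$ has the usual variance of order $(\log T)/T$, but a uniform error of order $T^{-2/7}$. If $f$ is Lipschitz on $U$, the bias is $\mathrm O(h)$, and $Ef_h$ may be replaced by $f$ in (3.1) and (3.2).

## 4. Beyond the variance

The logarithm in (1.1) occurs at the order $d_1=2$. We will show that it recurs exactly at the orders $d_k$. For $n\ge1$, put

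$$\nu_n=\max_{k\ge1}\,(k-1)\Big(\frac{n-1}k-\frac12\Big).\tag{4.1}$$

Passing from $k$ to $k+1$ changes the expression by $(n-d_k)/(k(k+1))$. The maximum is therefore attained at the least $k$ with $d_k\ge n$. The first values are $\nu_1,\dots,\nu_7=0,0,\frac12,1,\frac53,\frac73,3$.

**Theorem 4.1.** *Assume conditions 1–5 of Section 2. Let $u\in I$ and $n\ge3$, and let $k$ be the least integer with $d_k\ge n$. As $h\to0$, uniformly in $T\ge1$, the $n$th cumulant satisfies*

$$\operatorname{cum}_n(f_h(u))\sim T^{1-n}h^{-\nu_n}\int_{\mathbb R}\int_{A_k}F(b,a)^n\,p_k(u,0,\dots,0,a_k)\,da\,db\qquad\text{if }n<d_k,\tag{4.2}$$

$$\operatorname{cum}_n(f_h(u))\sim\frac{n\kappa_k}{k(k+1)}\,p_k(u,0,\dots,0)\,T^{1-n}h^{-\nu_n}\log(1/h)\qquad\text{if }n=d_k.\tag{4.3}$$

*Both constants are finite and positive.*

**Proof.** We work at the fixed level $u$. Put $\ell=h^{1/k}$ and $m=\ell^n\pi_k(\ell)=h^{n-\nu_n}$. We first evaluate, for $1\le|J|\le2$,

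$$EW_J^n=\int_0^\infty nr^{n-1}P(W_J>r)\,dr.\tag{4.4}$$

Let $\varepsilon=1/(4d_n)$, and take $\delta$ so small that Theorem 2.1 applies for all the degrees $2,\dots,n$. Put $r_1=h^{1/2+\delta/4}$, $r_2=h^\varepsilon$ and $\pi=\min_{1\le j\le n}\pi_j$. For $r_1\le r\le r_2$ we have $\pi_2(r)\le h^{-\delta/2}\pi_1(r)$. In this range, (2.7) and (2.8) give

$$P(W_J>r)\le C\pi(r),\qquad P(W_J\wedge W_{J'}>r)\le Ch^{\delta/4}\pi(r).\tag{4.5}$$

Here $J'$ has the same length as $J$ and does not overlap it, and both lie in an interval of length $h^{-\delta/4}$.

By (2.2), the range $r<r_1$ contributes to (4.4) at most

$$r_1^{n-2}EW_J^2\le Ch^{n/2+1+\delta/4}\log(1/h).$$

Since $W_J$ is bounded, the range $r>r_2$ contributes at most $C\pi_n(r_2)\le Ch^n$. As $\nu_n\ge n/2-1$, both contributions are $\mathrm O(h^cm)$ for some $c>0$.

Suppose that $n<d_k$, and substitute $r=y\ell$. Since $\pi_{k-1}(\ell)=\pi_k(\ell)$, we have

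$$r^n\pi(r)\le m\min\big(y^{n-d_{k-1}},y^{n-d_k}\big),\tag{4.6}$$

which is integrable with respect to $dy/y$. Dominated convergence and (2.9), with $\rho=1$, give

$$EW_J^n\sim|J|\,m\int_0^\infty ny^{n-1}\mu_{k,1}(y)\,dy .$$

This integral is finite and positive, and it equals the one in (4.2).

Suppose that $n=d_k$, and put $\ell'=h^{1/(k+1)}$ and $\Lambda=\log(1/h)$. Relation (2.9) with $\rho=0$ holds along every sequence of scales in $[\Lambda\ell,\ell'/\Lambda]$. Hence, uniformly in this range,

$$r^nP(W_J>r)\sim|J|\,m\,\kappa_kp_k(u,0,\dots,0).$$

The rest of $[r_1,r_2]$ contributes $\mathrm O(m\log\Lambda)$ to (4.4), by (4.6) and the bound $r^n\pi(r)\le m(r/\ell')^{n-d_{k+1}}$. Since $\log(\ell'/\ell)=\Lambda/(k(k+1))$,

$$EW_J^n\sim|J|\,m\Lambda\,\frac{n\kappa_k}{k(k+1)}\,p_k(u,0,\dots,0).$$

Now divide $[0,T]$ into equal cells of length between 1 and 2. Expand $\operatorname{cum}_n(W_{[0,T]})$ as a sum of joint cumulants over $n$-tuples of cells. If the largest gap between consecutive cells of a tuple is $g$, its joint cumulant is $\mathrm O(\theta(g)/h)$. Indeed, (2.3) and its proof apply to the two groups of cells, and a joint cumulant of two independent groups vanishes. For any fixed $c'>0$, the tuples with $g>h^{-c'}$ therefore contribute $\mathrm o(Tm)$ in total.

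There are $\mathrm O(Th^{-nc'})$ other tuples. Express each joint cumulant as a sum of products of moments, indexed by partitions. By Hölder's inequality, (2.2) and the moment asymptotics just proved, a partition into two or more parts, of sizes $n_i$, contributes

$$\mathrm O\big(h^{\,n-\sum\nu_{n_i}}\log^n(1/h)\big).$$

By (4.1), $\nu_j/j<\nu_n/n$ for $j<n$. This contribution is thus $\mathrm O(h^cm)$.

Only the joint moment of all $n$ factors remains. If the tuple contains two different cells $J,J'$, then Hölder's inequality bounds this moment by

$$2\|W_J\wedge W_{J'}\|_n\,\|W_J\|_n^{n-1}.$$

For $c'<\delta/4$ this is $\mathrm O(h^cm)$, by the second bound in (4.5) and the estimates used for (4.4). The exponent $c>0$ does not depend on $c'$, so we may also require $nc'<c$. We conclude that

$$\operatorname{cum}_n(W_{[0,T]})=\sum_JEW_J^n+\mathrm o(Tm),$$

and division by $(Th)^n$ completes the proof. □

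**Example 4.1.** Let $K_\pm(b)=\int K(b\pm s^2/2)\,ds$. For $k=2$ and $a=(0,\pm x)$ with $x>0$, we have $F(b,a)=x^{-1/2}K_\pm(b)$. The skewness and kurtosis of the estimator are thus determined by

$$\operatorname{cum}_3(f_h(u))\sim T^{-2}h^{-1/2}\sum_\pm\int K_\pm(b)^3\,db\int_0^\infty x^{-1/2}p_2(u,0,\pm x)\,dx,$$

$$\operatorname{cum}_4(f_h(u))\sim\tfrac13\,f_{X_0,X_0',X_0''}(u,0,0)\,T^{-3}h^{-1}\log(1/h)\int\big(K_+(b)^4+K_-(b)^4\big)\,db .$$

In contrast to (1.1), the constants depend on the kernel.

**Corollary 4.1.** *Assume conditions 1–5 and that (1.1) holds at $u\in I$. Let $h=T^{-\alpha}$ with $\alpha>0$, and let $Z=(f_h(u)-Ef_h(u))/\operatorname{Var}(f_h(u))^{1/2}$. For $n\ge3$, $EZ^n$ converges to the $n$th standard normal moment if*

$$\alpha\le\alpha_n:=\frac{n-2}{2\nu_n},$$

*and tends to infinity otherwise. In particular, all moments of $Z$ remain bounded if and only if $\alpha\le1/2$.*

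**Proof.** For $j\ge3$, Theorem 4.1 shows that $\operatorname{cum}_j(Z)$ is eventually positive. Its order is $T^{\alpha\nu_j+1-j/2}$ times a negative power of $\log T$. So it tends to zero if $\alpha\le\alpha_j$, and to infinity otherwise.

The sequence $\nu_j$ is convex, $\nu_2=0$ and $\nu_j/j\to1$. Hence $\alpha_j$ is non-increasing, with limit $1/2$. The claims follow because $EZ^n$ is the sum of $\operatorname{cum}_n(Z)$ and a polynomial with positive coefficients in the lower cumulants. □
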